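# The Almost Sure Limit of the Bayesian Predictive Density Detector via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof based on orthogonal projection is given for the consistency theorem of the Bayesian predictive density (BPD) criterion of Cho and Djurić. For a fixed array with independent Gaussian snapshots and white noise, the detected number of sources converges almost surely to the smallest order at which the criterion's covariance model approximates the true covariance arbitrarily well. The criterion is therefore strongly consistent exactly when this order is the true one. On a uniform linear array this holds, for coherent and noncoherent sources, whenever there are at least twice as many sensors as sources. Two examples show that the original claim is false without such a condition. The proof of convergence uses a one-variable Taylor formula, Stirling's formula and a fourth-moment bound.

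## I. Introduction

The number of sources received by a sensor array is commonly chosen by an information criterion, such as the minimum description length (MDL). For noncoherent sources, Wax and Kailath [1] wrote such criteria in terms of the sample eigenvalues. Zhao, Krishnaiah and Bai [2] proved strong consistency by combining the law of the iterated logarithm with eigenvalue perturbation. To handle coherent sources, Wax [3] introduced a data term that is minimized over the directions of arrival. Cho and Djurić [4] obtained the same data term, with a new penalty, from Bayesian predictive densities. Their main theorem asserts that this BPD criterion is strongly consistent. However, their proof only expands the penalty. The analysis of the data term is left to a lemma quoted from [2, 3].

That analysis is the difficult part, since the directions are not identifiable when the order is too large. Gassiat and van Handel [5] treat such irregular problems by entropy bounds. The closest argument to ours is that of Nguyen and Hirose [6] for factor analysis, who avoid the irregularity by working with covariance matrices instead of parameters. Their proof, which also allows misspecification, needs compact covariance classes, uniform approximation of the likelihood, localization near the optimum, a quadratic margin and the law of the iterated logarithm.

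In this paper we also work with covariance matrices. We show that the data term, less a quantity common to all orders, lies between two constant multiples of a squared distance. Underestimation and overestimation are then both settled by the triangle inequality. No maximizer has to be located, and the convergence proof uses no compactness, continuity in the directions, eigenvalue perturbation or iterated logarithm. The starting point is classical: in a linear covariance model closed under inversion, the Gaussian maximum likelihood estimate is an orthogonal projection of the sample covariance [7, 8]. We verify the case that we need.

The statement in [4] needs one correction. Consistency is claimed there whenever there are fewer sources than sensors, and this can fail even for uncorrelated sources. We find the limit of the detector under the original assumptions, and so prove consistency in every case in which it is true.

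Section II gives the model and the criterion. Section III derives the distance inequality and states the results. Section IV contains examples, and Section V concludes. The convergence proof is completed in Appendix A, and explicit conditions for consistency are verified in Appendix B.

## II. Problem Formulation

An array of $N\ge2$ sensors receives $q<N$ sources from distinct directions $\theta^0=(\theta^0_1,\dots,\theta^0_q)$. Let $d(\omega)\in\mathbb C^N$ be the steering vector of the direction $\omega$, and put $D(\theta)=[d(\theta_1)\ \cdots\ d(\theta_k)]$ and $D=D(\theta^0)$. The geometry is arbitrary. The main example is the uniform linear array

$$d(\omega)=[1\ \ e^{j\omega}\ \cdots\ e^{j(N-1)\omega}]^T,\qquad \omega\in\mathbb R/2\pi\mathbb Z. \tag{1}$$

The snapshots $y_1,y_2,\dots$ are independent, identically distributed, zero-mean complex Gaussian vectors with covariance

$$R=DR_sD^H+\sigma^2I,\qquad\sigma^2>0. \tag{2}$$

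The signal covariance $R_s$ is positive semidefinite with positive diagonal. Its rank $r$ may be less than $q$, so coherent sources are included. The sample covariance of $M\ge N$ snapshots is $S=M^{-1}\sum_{i=1}^My_iy_i^H$.

For each $k\in\{0,\dots,N-1\}$, the search runs over a fixed nonempty set $\Theta_k$ of $k$-tuples for which $D(\theta)$ has rank $k$. We assume $\theta^0\in\Theta_q$. For $\theta\in\Theta_k$, let $P=P(\theta)$ be the orthogonal projector onto the range of $D(\theta)$, with $P=0$ if $k=0$, and let $P^\perp=I-P$. For a Hermitian matrix $X$, write

$$X_\theta=PXP+\frac{\operatorname{tr}(P^\perp X)}{N-k}\,P^\perp. \tag{3}$$

The BPD criterion [4, eqs. (33), (38), (39)] is

$$\mathrm{BPD}(k)=(M-N+1)\inf_{\theta\in\Theta_k}\log\det S_\theta+T(k), \tag{4}$$

where, with $n=N-k$,

$$T(k)=(M-N+1)\,n\log n+\log\frac{\Gamma((N-1)n)}{\Gamma(Mn)}+\sum_{l=0}^{k-1}\log\frac{\Gamma(N-l-1)}{\Gamma(M-l)}+\log\binom Nk. \tag{5}$$

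The infimum need not be attained. The detector $\hat q$ is a value of $k$ that minimizes (4). It is *strongly consistent* if, with probability one, $\hat q=q$ for all large $M$. This implies $\Pr(\hat q=q)\to1$. The problem is to determine the behavior of $\hat q$ as $M\to\infty$.

## III. Orthogonal Projection Approach

Give the Hermitian matrices the inner product $\operatorname{tr}(XY)$ and the corresponding Frobenius norm $\|\cdot\|$. Fix $\theta\in\Theta_k$, and choose an orthonormal basis whose first $k$ vectors span the range of $P$. Let $\mathcal A_\theta$ be the real linear space of matrices that in this basis have the form

$$\begin{bmatrix}A&0\\0&cI_{N-k}\end{bmatrix},\qquad A=A^H,\quad c\in\mathbb R. \tag{6}$$

The map (3) keeps the upper diagonal block of $X$, deletes the off-diagonal blocks, and replaces the lower block by the nearest multiple of the identity. It is therefore the orthogonal projection onto $\mathcal A_\theta$. It follows that

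$$\delta_k(X)=\inf_{\theta\in\Theta_k}\|X-X_\theta\| \tag{7}$$

is the distance from $X$ to the set $\bigcup_{\theta\in\Theta_k}\mathcal A_\theta$. By the triangle inequality,

$$|\delta_k(S)-\delta_k(R)|\le\|S-R\|. \tag{8}$$

We now compare the data term with this distance. Suppose that $aI\preceq S\preceq bI$ with $a>0$. The map (3) is linear, fixes $I$ and preserves positive semidefiniteness, so $aI\preceq S_\theta\preceq bI$ as well. Put

$$E=S-S_\theta,\qquad W_t=S_\theta+tE,\qquad g(t)=\log\det W_t,\qquad 0\le t\le1.$$

The eigenvalues $\lambda_i$ of $W_t$ lie in $[a,b]$. By (6), $S_\theta^{-1}$ belongs to $\mathcal A_\theta$, and $E$ is orthogonal to that space. Hence

$$g'(0)=\operatorname{tr}(S_\theta^{-1}E)=0,\qquad -g''(t)=\operatorname{tr}(W_t^{-1}EW_t^{-1}E)=\sum_{i,l}\frac{|E_{il}|^2}{\lambda_i\lambda_l}, \tag{9}$$

where the entries $E_{il}$ are taken in an orthonormal eigenbasis of $W_t$. Taylor's formula gives $g(0)-g(1)=-g''(t)/2$ for some $t\in(0,1)$, and therefore

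$$\boxed{\ \frac{\|S-S_\theta\|^2}{2b^2}\ \le\ \log\det S_\theta-\log\det S\ \le\ \frac{\|S-S_\theta\|^2}{2a^2}\ } \tag{10}$$

The constants do not depend on $\theta$. Taking infima, we obtain

$$\frac{\delta_k(S)^2}{2b^2}\le\Delta_k\le\frac{\delta_k(S)^2}{2a^2},\qquad\text{where }\ \Delta_k=\inf_{\theta\in\Theta_k}\log\det S_\theta-\log\det S. \tag{11}$$

By (2), $R\in\mathcal A_{\theta^0}$, so $\delta_q(R)=0$. We may thus define

$$q^*=\min\{k:\delta_k(R)=0\}\le q. \tag{12}$$

The main result follows from (8) and (11), as shown in Appendix A.

**Theorem 1.** *Under the assumptions of Section II, with probability one, $\hat q=q^*$ for all large $M$. Hence the BPD criterion is strongly consistent if and only if*

$$\delta_k(R)>0\quad\text{for every }k<q. \tag{13}$$

If (13) fails, then $\Pr(\hat q=q)\to0$, so even weak consistency requires it.

Condition (13) is deterministic and can often be checked by counting dimensions. We consider two classes of arrays:

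- **(U)** The array is given by (1), and the sets $\Theta_k$ are arbitrary. In particular, trial directions may be arbitrarily close together.
- **(G)** The map $d$ is continuous, any $N$ or fewer steering vectors with distinct directions are linearly independent, and each $\Theta_k$ is compact.

Let $\mu$ be the largest multiplicity of an eigenvalue of $R$ greater than $\sigma^2$, with $\mu=0$ if $q=0$. The conditions we use are

$$2q\le N+r,\qquad \mu\le N-q. \tag{14}$$

The first, in its strict form, is the uniqueness condition of Wax and Ziskind [9]. The second always holds if the eigenvalues above $\sigma^2$ are simple. Since $\mu\le r\le q$, both hold when $2q\le N$, and both are strict when $2q<N$. The following is proved in Appendix B.

**Theorem 2.** *Under the assumptions of Section II:*

*(a) If $r=q$ and $\mu\le N-q$, the BPD criterion is strongly consistent, whatever the array.*

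*(b) If (U) or (G) holds together with (14), the BPD criterion is strongly consistent.*

*(c) If (U) or (G) holds and both inequalities in (14) are strict, the directions are also estimated consistently. Precisely, with probability one, any sequence $\hat\theta\in\Theta_q$ with $\log\det S_{\hat\theta}\le\inf_{\Theta_q}\log\det S_\theta+o(1)$ converges to $\theta^0$ up to the order of its entries.*

## IV. Examples

Three cases are examined. In each, the array is (1) and $\Theta_k$ contains all $k$-tuples of distinct directions.

First, take two sources, as in the experiments of [4]. By Theorem 2, their number is detected consistently for every $N\ge4$, and their directions are estimated consistently for every $N\ge5$. This holds for any correlation, any nonzero separation and any signal-to-noise ratio.

Second, take $N=3$ and two uncorrelated sources, with $R_s=I$ and $\theta^0=(2\pi/3,-2\pi/3)$. The vectors $d(0)$ and $d(\pm2\pi/3)$ are orthogonal and have squared norm 3, so

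$$R=(3+\sigma^2)I-d(0)d(0)^H. \tag{15}$$

This matrix has the form (6) with $k=1$ and $\theta=0$, and it is not a multiple of $I$. Thus $q^*=1$, and at every noise level the detector eventually reports one source instead of two. All the assumptions of [4] hold here, and only the second inequality in (14) fails. The cause is that (6) does not require $A\succeq cI$, so a source of negative power can be fitted. The absence of this constraint from the usual unconditional likelihood is known [10, 11].

Third, take $N=4$ and five distinct directions. Their steering vectors satisfy a linear relation. All five coefficients are nonzero, because any four of the vectors are independent. Write the relation as

$$u_1d(\theta^0_1)+u_2d(\theta^0_2)+u_3d(\theta^0_3)=v_1d(\phi_1)+v_2d(\phi_2). \tag{16}$$

Three coherent sources at $\theta^0$ with $R_s=uu^H$ then produce the same covariance as two coherent sources at $\phi$. Hence $q^*\le2<q$. This time only the first inequality in (14) fails, so neither inequality can be omitted from Theorem 2(b).

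## V. Conclusions

For a fixed array in the Gaussian white-noise model, we have found the almost sure limit of the BPD detector, and with it a necessary and sufficient condition for strong consistency. The search over the directions causes no difficulty, because (10) holds uniformly and reduces that search to the distance from a set.

The penalty enters only through the fact that $(T(k)-T(0))/\log M$ has a finite limit that increases strictly with $k$. The same results therefore hold for the MDL criterion $M\inf_\theta\log\det S_\theta+\frac12k(k+1)\log M$ with which the BPD criterion is compared in [4].

## Appendix A: Proof of Theorem 1

The only probabilistic input is a rough convergence rate for $S$, obtained by the standard dyadic argument.

**Lemma A.1.** *With probability one, $M\|S-R\|^2=o(\log M)$.*

*Proof.* Let $Z_M$ be the real or imaginary part of an entry of $M(S-R)$. It is a sum of $M$ independent, identically distributed, centered variables with finite fourth moment. Thus $Z_M^4$ is a nonnegative submartingale, and $\mathbb EZ_M^4\le KM^2$ for some constant $K$. Doob's inequality, $\Pr(\max_{M\le L}Z_M^4\ge t)\le\mathbb EZ_L^4/t$, gives

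$$\Pr\Big(\max_{M\le2^m}Z_M^2\ge m^{2/3}\,2^m\Big)\le Km^{-4/3}. \tag{A.1}$$

These bounds are summable in $m$. Applying the Borel–Cantelli lemma and choosing $m$ with $2^{m-1}<M\le2^m$, we get $Z_M^2=O(M(\log M)^{2/3})$ almost surely. Summing over the entries proves the lemma. ∎

Next we expand the penalty. Put $h=M\log M-M$. For fixed $n$ and $l$, Stirling's formula $\log\Gamma(x)=(x-\frac12)\log x-x+O(1)$ gives

$$\log\Gamma(Mn)=Mn\log n+nh-\tfrac12\log M+O(1),$$

$$\log\Gamma(M-l)=h-(l+\tfrac12)\log M+O(1).$$

Since $n+k=N$ and $\sum_{l=0}^{k-1}(l+\frac12)=k^2/2$, substitution in (5) yields

$$T(k)=-Nh+\tfrac12(1+k^2)\log M+O(1). \tag{A.2}$$

(The appendix of [4] has $k(k+1)$ in place of $k^2$, because its eq. (A.6) takes the mean of $0,\dots,k-1$ to be $k/2$. The difference does not affect consistency.)

Now fix an outcome for which Lemma A.1 holds. Then $S\to R$, so for large $M$ the bounds (11) apply with $a=\sigma^2/2$ and $b=2\|R\|$. Minimizing (4) over $k$ is the same as minimizing

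$$F_k=\frac{(M-N+1)\Delta_k+T(k)-T(0)}{\log M}=\frac{(M-N+1)\Delta_k}{\log M}+\frac{k^2}2+o(1). \tag{A.3}$$

If $\delta_k(R)=0$, then (8) and (11) give $0\le M\Delta_k\le M\|S-R\|^2/(2a^2)=o(\log M)$. If $\delta_k(R)>0$, they give $\liminf\Delta_k\ge\delta_k(R)^2/(2b^2)>0$. Therefore

$$F_k\longrightarrow\begin{cases}k^2/2,&\delta_k(R)=0,\\ +\infty,&\delta_k(R)>0.\end{cases} \tag{A.4}$$

Among these finitely many limits, the smallest occurs only at $k=q^*$. Hence $\hat q=q^*$ for all large $M$. Q.E.D.

## Appendix B: Proof of Theorem 2

The next lemma combines a rank count of the kind used in [9] with Prony's annihilating polynomial, which handles trial directions that merge.

**Lemma B.1.** *Let $\mu<N-k$, and let $\theta^1,\theta^2,\ldots\in\Theta_k$ satisfy $\|R-R_{\theta^m}\|\to0$. Then $r\le k$. If also (U) or (G) holds, $k+q<N+r$ and $\theta^m\to\phi$, then every true direction is an entry of $\phi$.*

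*Proof.* Pass to a subsequence along which $P(\theta^m)$ converges to an orthogonal projector $P$ of rank $k$. By (3), $R=PRP+cP^\perp$ for some $c$. Thus $c$ is an eigenvalue of $R$ with multiplicity at least $N-k>\mu$, which forces $c=\sigma^2$. By (2), $P^\perp DR_sD^H=0$. Since $D$ has full column rank,

$$PDu=Du\quad\text{for all }u\in\operatorname{range}R_s, \tag{B.1}$$

and so $r\le k$.

For the second assertion, fix $l\in\{1,\dots,q\}$. Each vector in a reduced echelon basis of $\operatorname{range}R_s$ has at most $q-r+1\le N-k$ nonzero entries. Since $(R_s)_{ll}>0$, one such vector $u$ has $u_l\ne0$.

Under (G), we have $\phi\in\Theta_k$ and $P=P(\phi)$, so $Du=D(\phi)v$ for some $v$. This relation involves at most $N$ directions. By linear independence, $\theta^0_l$ must be an entry of $\phi$.

Under (U), consider the polynomials

$$p_m(z)=\prod_{i=1}^k\big(z-e^{j\theta^m_i}\big)\prod_{i\ne l,\ u_i\ne0}\big(z-e^{j\theta^0_i}\big). \tag{B.2}$$

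Their degree is at most $N-1$, so their coefficients form row vectors $w_m$ of length $N$ with $w_md(\omega)=p_m(e^{j\omega})$. In particular, $w_mP(\theta^m)=0$. As $\theta^m\to\phi$, the $p_m$ and $w_m$ converge to limits $p$ and $w$, and $wP=0$. By (B.1),

$$0=wDu=u_l\,p(e^{j\theta^0_l}).$$

The true directions are distinct, so the second product in (B.2) does not vanish at $e^{j\theta^0_l}$. Hence $\theta^0_l$ is an entry of $\phi$. ∎

To prove (a) and (b), suppose that $\delta_k(R)=0$ for some $k<q$, and choose $\theta^m\in\Theta_k$ with $\|R-R_{\theta^m}\|\to0$. The lemma applies because $\mu\le N-q<N-k$. In case (a) it gives $q=r\le k$, a contradiction. In case (b) we have $k+q<2q\le N+r$, and a subsequence of $\theta^m$ converges, in the torus under (U) and in $\Theta_k$ under (G). The $k$ entries of its limit would include $q$ distinct directions, again a contradiction. Thus (13) holds, and Theorem 1 gives strong consistency.

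To prove (c), fix an outcome for which Lemma A.1 holds. Appendix A shows that $\Delta_q\to0$, so (10) gives $\|S-S_{\hat\theta}\|\to0$. Since $R_{\hat\theta}$ is the point of $\mathcal A_{\hat\theta}$ nearest to $R$,

$$\|R-R_{\hat\theta}\|\le\|R-S\|+\|S-S_{\hat\theta}\|\to0.$$

By Lemma B.1 with $k=q$, every limit point of $\hat\theta$ is a permutation of $\theta^0$. The sequence lies in a compact set, so it converges to $\theta^0$ up to order. Q.E.D.

## References

[1] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 33, pp. 387–392, 1985.

[2] L. C. Zhao, P. R. Krishnaiah and Z. D. Bai, "On detection of the number of signals in presence of white noise," *J. Multivariate Anal.*, vol. 20, pp. 1–25, 1986.

[3] M. Wax, "Detection and localization of multiple sources via the stochastic signals model," *IEEE Trans. Signal Processing*, vol. 39, pp. 2450–2456, 1991.

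[4] C.-M. Cho and P. M. Djurić, "Detection and localization of multiple sources via Bayesian predictive densities," technical report, State University of New York at Stony Brook, 1992. Our comments and equation numbers refer to this text, not to the later article in *IEEE Trans. Signal Processing*, vol. 42, pp. 3051–3060, 1994.

[5] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," arXiv:1002.1280.

[6] H. D. Nguyen and K. Hirose, "Consistency of the Bayesian information criterion for model selection in exploratory factor analysis," arXiv:2604.07998, 2026.

[7] T. H. Szatrowski, "Necessary and sufficient conditions for explicit solutions in the multivariate normal estimation problem for patterned means and covariances," *Ann. Statist.*, vol. 8, pp. 802–810, 1980.

[8] P. G. M. Forbes and S. Lauritzen, "Linear estimating equations for exponential families with application to Gaussian linear concentration models," arXiv:1311.0662.

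[9] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 37, pp. 996–1000, 1989.

[10] Y. Bresler, "Maximum likelihood estimation of a linearly structured covariance with application to antenna array processing," *Proc. 4th ASSP Workshop on Spectrum Estimation and Modeling*, pp. 172–175, 1988.

[11] M. Suzuki and H. Chen, "Exact unconditional ML estimation of DOA," *Proc. APSIPA Annual Summit and Conference*, pp. 876–882, 2009.
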